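# A Short Proof of the Joint Central Limit Theorem for Periodic Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in structural periodic vector autoregressions (PVARs) rests on a joint central limit theorem (CLT) of Dzikowski & Jentsch (2024) for linearly restricted least squares estimators and seasonal residual covariance matrices. The theorem concerns stable PVARs whose errors are seasonal linear transforms of a strictly stationary, α-mixing white noise with $4+2\delta$ moments and $\sum_h h^2\alpha(h)^{\delta/(6+\delta)}<\infty$. We give a short proof of the full theorem, including the explicit limiting variance. The proof is based on one estimate: in the norm that governs Gordin's martingale approximation, a centered product of two errors $k$ periods apart has size $O(k+1)$. No truncation of the moving average representation, no cumulant bounds and no CLT for mixing sequences are needed. A short addition relaxes the mixing rate to $\sum_h\alpha(h)^{\delta/(2+\delta)}<\infty$.

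## 1 Introduction

Seasonality in macroeconomic data can affect the dynamics and the variances of a series as well as its mean. Periodic autoregressions account for this by letting all parameters depend on the season; see Gladyshev (1961), Pagano (1978) and Franses & Paap (2004). For periodic vector autoregressions (PVARs), least squares theory was developed by Ursu & Duchesne (2009) under independent errors and by Boubacar Maïnassara & Ursu (2023) under uncorrelated, α-mixing errors. Dzikowski & Jentsch (2024) allow for linear restrictions across seasons and obtain a *joint* CLT for the coefficient and covariance estimators. This is their main limit theorem, and their theory for structural impulse responses is built on it.

Two features make the theorem non-trivial. The least squares score is not a martingale difference, because the errors are only uncorrelated. It also depends on the entire past of the errors, and autoregressions need not inherit α-mixing from their noise (Andrews 1984). The usual remedy, used by Francq & Zakoïan (1998) for weak ARMA models and by Brüggemann et al. (2016) for VARs, is to cut off the moving average representation at a finite lag. Dzikowski & Jentsch (2024) take this route. It requires a CLT for each truncated score, convergence of the truncated covariance matrices and a bound on the remainder that is uniform in the sample size. Their argument controls the last two by summability of fourth-order cumulants and combines the three by Proposition 6.3.9 of Brockwell & Davis (1991). One can instead invoke a CLT for functionals of mixing processes (Ibragimov 1962), as Empting et al. (2026) do for panel VARs with a near-epoch dependence theorem. The approximation is then carried out inside the cited result.

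In this paper, we prove the joint CLT under the assumptions of Dzikowski & Jentsch (2024) without truncating. We measure a random variable $f$ by the sum $\|f\|_*$ of the $L^2$ norms of its forecasts $0,1,2,\dots$ cycles ahead. A centered product of two errors $k$ periods apart has norm $O(k+1)$. The score is a series of such products with weights $O(\lambda^k)$, $\lambda<1$, so the triangle inequality gives
$$
\|\text{score}\|_*\le c\sum_{k\ge0}(k+1)\lambda^k<\infty .
$$
This one bound does both jobs. It makes the score a martingale difference plus a telescoping term, which gives normality. It also allows the long-run variance to be expanded term by term, which gives the explicit formula. The only limit theorems we import are the ergodic theorem and the CLT for stationary martingale differences.

The tools are classical. The martingale decomposition is due to Gordin (1969), and we include its short proof. Bounding forecasts of functions of a mixing process is the idea behind the mixingales of McLeish (1975); see also Hall & Heyde (1980, Chapter 5). Peligrad & Utev (2006) study linear filters of processes satisfying such conditions. Our contribution is to apply the norm lag by lag to the quadratic PVAR score, which replaces the three approximation steps above.

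The paper proceeds as follows. Section 2 describes the model. Section 3 defines the estimators and states the results, and Section 4 concludes. The theorem is proved in Appendix A. Appendix B treats two further noise assumptions and is not needed for the theorem.

## 2 Periodic Vector Autoregressive Process

We consider an $m$-dimensional process with $S$ seasons per cycle,
$$
y_{Sn+s}=\nu(s)+\sum_{j=1}^{p(s)}A_j(s)y_{Sn+s-j}+\epsilon_{Sn+s},\qquad n\in\mathbb Z,\quad s=1,\dots,S. \tag{1}
$$
Seasonal arguments are read modulo $S$. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $c$ for finite constants that do not depend on lags or on the sample size.

Stacking the observations and errors of cycle $n$ into $Y_n$ and $\xi_n$ turns (1) into a finite-order VAR, $\mathbf A_0Y_n=\nu+\sum_{i\ge1}\mathbf A_iY_{n-i}+\xi_n$. As in Dzikowski & Jentsch (2024), *periodic stationarity* means that $\det(\mathbf A_0-\sum_{i\ge1}\mathbf A_i\zeta^i)\ne0$ for $|\zeta|\le1$ and that $\{y_t\}$ is the causal solution. The inverse of this matrix polynomial is analytic on a disc of radius greater than one. Hence, for some $\lambda\in(0,1)$,
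$$
y_{Sn+s}=\mu(s)+\sum_{k\ge0}\Phi_k(s)\epsilon_{Sn+s-k},\qquad \Phi_0(s)=I_m,\qquad |\Phi_k(s)|\le c\lambda^k. \tag{2}
$$

Let $X_n(s)=(1,y_{Sn+s-1}',\dots,y_{Sn+s-p(s)}')'$ be the regressor. Set $\Phi_k(s)=0$ for $k<0$ and $C_k(s)=(\Phi_{k-1}(s-1)',\dots,\Phi_{k-p(s)}(s-p(s))')'$. Then (2) gives
$$
X_n(s)=E X_0(s)+\sum_{k\ge1}\begin{pmatrix}0\\ C_k(s)\end{pmatrix}\epsilon_{Sn+s-k}. \tag{3}
$$

## 3 Estimation of PVARs and Asymptotic Inference

### 3.1 Restricted Least Squares Estimation

Let $B(s)=(\nu(s),A_1(s),\dots,A_{p(s)}(s))$, and let $\beta$ stack the vectors $vec\{B(s)\}$. The true parameter satisfies $\beta=R\gamma+r$, where $R$ and $r$ are known and $R$ has full column rank. The restrictions may link different seasons.

Given $N$ cycles and the pre-sample values, $\widehat\beta_{res}$ minimizes $\sum_{n=0}^{N-1}\sum_{s=1}^S|y_{Sn+s}-B(s)X_n(s)|^2$ under these restrictions. Let $\widehat\Gamma$ be block diagonal with blocks $\widehat\Gamma(s)=N^{-1}\sum_nX_n(s)X_n(s)'$. Let the score $U_n$ stack the vectors $U_n(s)=X_n(s)\otimes\epsilon_{Sn+s}$. Whenever $\widehat\Gamma$ is invertible, the normal equations give
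$$
\widehat\beta_{res}-\beta=\widehat Q\,\frac1N\sum_{n=0}^{N-1}U_n,\qquad \widehat Q=R\,[R'(\widehat\Gamma\otimes I_m)R]^{-1}R'. \tag{4}
$$

The covariance matrix $\Sigma_\epsilon(s)$ of $\epsilon_{Sn+s}$ is estimated from the residuals by
$$
\widehat\Sigma_\epsilon(s)=\frac1{N-d(s)}\sum_{n=0}^{N-1}\widehat\epsilon_{Sn+s}\widehat\epsilon_{Sn+s}',
$$
where $d(s)$ is any fixed degrees-of-freedom correction. The vectors $\sigma$ and $\widehat\sigma$ stack $vech\{\Sigma_\epsilon(s)\}$ and $vech\{\widehat\Sigma_\epsilon(s)\}$. We denote by $L$ the elimination matrix, so that $vech=L\,vec$.

### 3.2 Asymptotic Theory

**Assumption 3.1 (Weak PVAR).**

(i) The process (1) is periodically stationary.

(ii) $\epsilon_{Sn+s}=H_0(s)w_{Sn+s}$ with $H_0(s)$ non-singular, where $\{w_t\}$ is strictly stationary, centered and serially uncorrelated with $E(w_tw_t')=I_m$.

(iii) For some $\delta>0$, we have $E|w_t|^{4+2\delta}<\infty$ and $\sum_{h\ge1}h^2\alpha(h)^{\delta/(6+\delta)}<\infty$. Here $\alpha(h)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(w_t:t\le0)$ and $B\in\sigma(w_t:t\ge h)$.

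To state the limiting variance, let $\Gamma$ be block diagonal with blocks $\Gamma(s)=E[X_0(s)X_0(s)']$, and put
$$
Q=R\,[R'(\Gamma\otimes I_m)R]^{-1}R',\qquad a(s)=EX_0(s)\otimes I_m,\qquad b_k(s)=\begin{pmatrix}0\\ C_k(s)\end{pmatrix}\otimes I_m .
$$
For seasons $s,u$, lags $k,l\ge0$ and $h\in\mathbb Z$, define
$$
\begin{aligned}
\kappa_{k,h}(s,u)&=Cov\big(vec\{\epsilon_s\epsilon_{s-k}'\},\ \epsilon_{u-Sh}\big),\\
\tau_{k,h,l}(s,u)&=Cov\big(vec\{\epsilon_s\epsilon_{s-k}'\},\ vec\{\epsilon_{u-Sh}\epsilon_{u-Sh-l}'\}\big).
\end{aligned}
$$
Write $\bar\kappa_k$ and $\bar\tau_{k,l}$ for their sums over $h\in\mathbb Z$. Finally, let $\Omega^{(i,j)}$ be the matrices with seasonal blocks
$$
\begin{aligned}
\Omega^{(1,1)}(s,u)={}&\mathbf 1(s=u)\,a(s)\Sigma_\epsilon(s)a(s)'+\sum_{k\ge1}b_k(s)\bar\kappa_k(s,u)a(u)'\\
&+\sum_{l\ge1}a(s)\bar\kappa_l(u,s)'b_l(u)'+\sum_{k,l\ge1}b_k(s)\bar\tau_{k,l}(s,u)b_l(u)',\\
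\Omega^{(2,1)}(s,u)={}&L\bar\kappa_0(s,u)a(u)'+\sum_{l\ge1}L\bar\tau_{0,l}(s,u)b_l(u)',\\
\Omega^{(2,2)}(s,u)={}&L\bar\tau_{0,0}(s,u)L'.
\end{aligned} \tag{5}
$$

**Theorem 3.1 (Joint CLT; Dzikowski & Jentsch 2024).** *Suppose that Assumption 3.1 holds and that $\beta=R\gamma+r$. Then $\Gamma$ is positive definite, the series in (5) converge absolutely, and*
$$
\sqrt N\begin{pmatrix}\widehat\beta_{res}-\beta\\ \widehat\sigma-\sigma\end{pmatrix}\overset{d}{\to}\mathcal N(0,V),\qquad
V=\begin{pmatrix}Q\,\Omega^{(1,1)}Q& Q\,\Omega^{(2,1)\prime}\\ \Omega^{(2,1)}Q&\Omega^{(2,2)}\end{pmatrix}.
$$

**Remark 3.1 (Relationship to Dzikowski & Jentsch (2024)).** Assumption 3.1 is their Assumption 3.1, and $V$ is the matrix in their Appendix A. To obtain their form of it, use $\mu(s)=\sum_{k\ge0}\Phi_k(s)\nu(s-k)$ to write
$$
a(s)=\begin{pmatrix}I_m\\ \sum_{k\ge1}(C_k(s)\otimes I_m)(\nu(s-k)\otimes I_m)\end{pmatrix},
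$$
and separate the intercept and slope coordinates in (5). The formulas agree except for one misprint. In their slope–slope block, $\kappa_{l,h}(s_1,s_2)'$ should read $\kappa_{l,h}(s_2,s_1)'$, as symmetry of $V$ requires.

The method does not depend on the particular rate in Assumption 3.1(iii). In the next statement, (a) is the strong white noise case and (b) is the rate used by Boubacar Maïnassara & Ursu (2023).

**Corollary 3.1 (Other Noise Assumptions).** *Theorem 3.1 remains true if Assumption 3.1(iii) is replaced by either of the following:*

*(a) $\{w_t\}$ is i.i.d. with $E|w_t|^4<\infty$;*

*(b) for some $\delta>0$, $E|w_t|^{4+2\delta}<\infty$ and $\sum_{h\ge1}\alpha(h)^{\delta/(2+\delta)}<\infty$.*

## 4 Conclusion

For stable PVARs with α-mixing white noise as in Assumption 3.1, the joint CLT reduces to the convergence of $\sum_k(k+1)\lambda^k$. The dependence of the errors contributes the factor $k+1$, and stability contributes $\lambda^k$. The restrictions, within or across seasons, enter only through the matrix $\widehat Q$. We have not considered the bootstrap results of Dzikowski & Jentsch (2024), which are separate statements.

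## References

Andrews, D. W. K. (1984), 'Non-strong mixing autoregressive processes', *Journal of Applied Probability* 21, 930–934.

Billingsley, P. (1961), 'The Lindeberg–Lévy theorem for martingales', *Proceedings of the American Mathematical Society* 12, 788–792.

Boubacar Maïnassara, Y. & Ursu, E. (2023), 'Estimating weak periodic vector autoregressive time series', *TEST* 32, 958–997.

Brockwell, P. J. & Davis, R. A. (1991), *Time Series: Theory and Methods*, 2nd edn, Springer.

Brüggemann, R., Jentsch, C. & Trenkler, C. (2016), 'Inference in VARs with conditional heteroskedasticity of unknown form', *Journal of Econometrics* 191, 69–85.

Davydov, Yu. A. (1968), 'Convergence of distributions generated by stationary stochastic processes', *Theory of Probability and Its Applications* 13, 691–696.

Dzikowski, D. & Jentsch, C. (2024), 'Structural periodic vector autoregressions', arXiv:2401.14545. Numbering refers to the version of September 2025.

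Empting, L., Öztürk, S., Maxand, S. & Wagner, K. (2026), 'Inference in panel SVARs with two-way dependence', arXiv:2610.11898.

Francq, C. & Zakoïan, J.-M. (1998), 'Estimating linear representations of nonlinear processes', *Journal of Statistical Planning and Inference* 68, 145–165.

Franses, P. H. & Paap, R. (2004), *Periodic Time Series Models*, Oxford University Press.

Gladyshev, E. G. (1961), 'Periodically correlated random sequences', *Soviet Mathematics* 2, 385–388.

Gordin, M. I. (1969), 'The central limit theorem for stationary processes', *Soviet Mathematics Doklady* 10, 1174–1176.

Hall, P. & Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, Academic Press.

Ibragimov, I. A. (1962), 'Some limit theorems for stationary processes', *Theory of Probability and Its Applications* 7, 349–382.

Ibragimov, I. A. (1963), 'A central limit theorem for a class of dependent random variables', *Theory of Probability and Its Applications* 8, 83–89.

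McLeish, D. L. (1975), 'A maximal inequality and dependent strong laws', *Annals of Probability* 3, 829–839.

Pagano, M. (1978), 'On periodic and multiple autoregressions', *Annals of Statistics* 6, 1310–1317.

Peligrad, M. & Utev, S. (2006), 'Central limit theorem for stationary linear processes', *Annals of Probability* 34, 1608–1622.

Ursu, E. & Duchesne, P. (2009), 'On modelling and diagnostic checking of vector periodic autoregressive time series models', *Journal of Time Series Analysis* 30, 70–96.

## Appendix A Proof of Theorem 3.1

Write $\|f\|_q=(E|f|^q)^{1/q}$. Besides the ergodic theorem, we use two standard results.

- *Martingale CLT* (Billingsley 1961, Ibragimov 1963). If $\{D_n\}$ is a strictly stationary, ergodic sequence of real martingale differences with $ED_0^2<\infty$, then $N^{-1/2}\sum_{n=0}^{N-1}D_n\overset{d}{\to}\mathcal N(0,ED_0^2)$.
- *Covariance inequality* (Davydov 1968; Hall & Heyde 1980, Corollary A.2). If real variables $v$ and $f$ are measurable with respect to two σ-fields with mixing coefficient $\alpha$, and $1/q_1+1/q_2<1$, then $|Cov(v,f)|\le8\alpha^{1-1/q_1-1/q_2}\|v\|_{q_1}\|f\|_{q_2}$.

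All random variables below are functions of the sequence $\{w_t\}$. Let $Tf$ be the function $f$ evaluated one cycle later, that is, at $\{w_{t+S}\}$. Thus $T^n\epsilon_s=\epsilon_{Sn+s}$ and $T^nU_0=U_n$. This shift preserves the law of the noise. Since $\alpha(h)\to0$, it is mixing and hence ergodic.

Let $\mathcal G_n=\sigma(w_t:t\le Sn+S)$ and $E_0=E(\cdot\mid\mathcal G_0)$. For square integrable, $\mathcal G_0$-measurable vectors $f,g$, define
$$
\|f\|_*=\sum_{h\ge0}\|E_0T^hf\|_2,\qquad \Lambda(f,g)=\sum_{h\in\mathbb Z}E[(T^hf)\,g'].
$$
As $E_0T^h$ is linear and continuous on $L^2$, the triangle inequality for $\|\cdot\|_*$ extends to $L^2$-convergent series. For $h\ge0$, conditioning on $\mathcal G_0$ gives $|E[(T^hf)g']|\le\|E_0T^hf\|_2\|g\|_2$. For $h<0$, the roles of $f$ and $g$ are exchanged. Hence
$$
\sum_{h\in\mathbb Z}\big|E[(T^hf)g']\big|\le2\|f\|_*\|g\|_*. \tag{A.1}
$$
The proof has three steps. The two lemmas used in the first step are proved at the end of this appendix.

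**Step 1: The score.** For $k\ge0$, let $e_k(s)$ be $vec\{\epsilon_s\epsilon_{s-k}'\}=\epsilon_{s-k}\otimes\epsilon_s$ minus its mean. For $k\ge1$, this mean is zero because the noise is white. Let $W_n$ stack the vectors $W_n(s)=vech\{\epsilon_{Sn+s}\epsilon_{Sn+s}'-\Sigma_\epsilon(s)\}$. By (3),
$$
U_0(s)=a(s)\epsilon_s+\sum_{k\ge1}b_k(s)e_k(s),\qquad W_0(s)=Le_0(s). \tag{A.2}
$$
The series converges in $L^2$, since $|b_k(s)|\le c\lambda^k$ and $\|e_k(s)\|_2\le c$. By Lemma A.1, $\|\epsilon_s\|_*\le c$ and $\|e_k(s)\|_*\le c(k+1)$. Therefore
$$
\|U_0(s)\|_*+\|W_0(s)\|_*\le c\sum_{k\ge0}(k+1)\lambda^k<\infty .
$$
Lemma A.2, applied to $F=(U_0',W_0')'$, now gives
$$
\frac1{\sqrt N}\sum_{n=0}^{N-1}\begin{pmatrix}U_n\\ W_n\end{pmatrix}\overset{d}{\to}\mathcal N\big(0,\Lambda(F,F)\big). \tag{A.3}
$$
Insert (A.2) into the bilinear form $\Lambda$. By (A.1), the resulting sums over $h,k,l$ are dominated by $c\sum_{k,l\ge0}(k+1)(l+1)\lambda^{k+l}<\infty$, so we may expand term by term. By definition,
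$$
\Lambda(\epsilon_s,\epsilon_u)=\mathbf 1(s=u)\Sigma_\epsilon(s),\qquad \Lambda(e_k(s),\epsilon_u)=\bar\kappa_k(s,u),\qquad \Lambda(e_k(s),e_l(u))=\bar\tau_{k,l}(s,u).
$$
Together with $\Lambda(g,f)=\Lambda(f,g)'$, this shows that the blocks of $\Lambda(F,F)$ are those in (5).

**Step 2: The coefficients.** The ergodic theorem gives $\widehat\Gamma\to\Gamma$ almost surely. To see that $\Gamma(s)$ is positive definite, suppose that $v_0+\sum_{j=1}^{p(s)}v_j'y_{s-j}=0$ almost surely, with coefficients not all zero. Then there is a smallest $j\ge1$ with $v_j\ne0$. Multiplying by $\epsilon_{s-j}'$ and taking expectations yields $v_j'\Sigma_\epsilon(s-j)=0$ by (2). This contradicts non-singularity. Hence $\widehat Q\to Q$, and (4) and (A.3) give
$$
\sqrt N(\widehat\beta_{res}-\beta)=Q\,\frac1{\sqrt N}\sum_{n=0}^{N-1}U_n+o_P(1). \tag{A.4}
$$

**Step 3: The covariances.** Fix $s$. Let $\Delta=\widehat B(s)-B(s)$ and $G=N^{-1}\sum_nX_n(s)\epsilon_{Sn+s}'$. Both are $O_P(N^{-1/2})$ by (A.3) and (A.4). Since $\widehat\epsilon_{Sn+s}=\epsilon_{Sn+s}-\Delta X_n(s)$,
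$$
\frac1N\sum_{n=0}^{N-1}\big(\widehat\epsilon_{Sn+s}\widehat\epsilon_{Sn+s}'-\epsilon_{Sn+s}\epsilon_{Sn+s}'\big)=\Delta\widehat\Gamma(s)\Delta'-\Delta G-G'\Delta'=O_P(N^{-1}).
$$
Changing the divisor from $N$ to $N-d(s)$ adds another $O_P(N^{-1})$. Thus $\sqrt N(\widehat\sigma-\sigma)=N^{-1/2}\sum_nW_n+o_P(1)$. Together with (A.3), (A.4) and $Q'=Q$, this proves the theorem. ∎

**Lemma A.1 (Lagged Products).** *Under Assumption 3.1, $\|\epsilon_s\|_*\le c$ and $\|e_k(s)\|_*\le c(k+1)$ for all $k\ge0$ and $s=1,\dots,S$.*

*Proof.* Let $f$ be a coordinate of $e_k(s)$, or a coordinate of $\epsilon_s$ with $k=0$. Then $Ef=0$, and $\|f\|_{2+\delta}\le c$ by the Cauchy–Schwarz inequality. Put $v=E_0T^hf$.

For $0\le h\le k$, we have $\|v\|_2\le\|f\|_2\le c$. For $h>k$, the variable $T^hf$ depends only on $w_t$ with $t\ge Sh+s-k\ge S+(h-k)$, while $v$ depends only on $w_t$ with $t\le S$. The covariance inequality gives
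$$
\|v\|_2^2=Cov(v,T^hf)\le8\,\alpha(h-k)^{\delta/(4+2\delta)}\|v\|_2\|f\|_{2+\delta}.
$$
Summing the resulting bounds on $\|v\|_2$ over $h$ yields
$$
\|f\|_*\le c\Big(k+1+\sum_{j\ge1}\alpha(j)^{\delta/(4+2\delta)}\Big).
$$
The last series is finite, because
$$
2\alpha(j)^{\delta/(4+2\delta)}\le j^{-2}+j^2\alpha(j)^{\delta/(2+\delta)}\le j^{-2}+j^2\alpha(j)^{\delta/(6+\delta)}.\qquad∎
$$

**Lemma A.2 (Martingale Approximation; Gordin 1969).** *If $T$ is ergodic and $f$ is $\mathcal G_0$-measurable with $\|f\|_*<\infty$, then $N^{-1/2}\sum_{n=0}^{N-1}T^nf\overset{d}{\to}\mathcal N(0,\Lambda(f,f))$.*

*Proof.* By the Cramér–Wold device, we may take $f$ real. The series $z=\sum_{h\ge1}E_0T^hf$ converges in $L^2$, and the tower property gives $E_0T(f+z)=z$. Thus $D=T(f+z)-z$ is $\mathcal G_1$-measurable with $E_0D=0$. So $\{T^nD\}$ is a stationary, ergodic martingale difference sequence. Telescoping gives
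$$
\sum_{n=0}^{N-1}T^nf=\sum_{n=0}^{N-1}T^{n-1}D+T^{-1}z-T^{N-1}z, \tag{A.5}
$$
and the last two terms are $O_P(1)$ by stationarity. Finally,
$$
ED^2=E(f+z)^2-Ez^2=Ef^2+2\sum_{h\ge1}E[f\,T^hf]=\Lambda(f,f).
$$
The martingale CLT completes the proof. ∎

## Appendix B Proof of Corollary 3.1

In both cases $\alpha(h)\to0$, so $T$ is ergodic. It suffices to recover (A.1) and the two lemmas.

**Case (a).** In the proof of Lemma A.1, we still have $\|f\|_2\le c$, and now $E_0T^hf=0$ for $h>k$. Nothing else changes.

**Case (b).** We change the exponents in the norm, which is also a device of Gordin (1969). Let $q=2+\delta$ and $\bar q=q/(q-1)$. Write $K=E_0T$, so that $K^hf=E_0T^hf$, and redefine
$$
\|f\|_*=\|f\|_q+\sum_{h\ge0}\|K^hf\|_{\bar q}.
$$
Then (A.1) follows from Hölder's inequality, and the series (A.2) converges in $L^q$.

For Lemma A.1, apply the covariance inequality to $T^hf$ and any $\mathcal G_0$-measurable $v$ with $\|v\|_q\le1$. By duality, $\|K^hf\|_{\bar q}\le8\alpha(h-k)^{\delta/(2+\delta)}\|f\|_q$ for $h>k$. These bounds are summable, and the other $k+1$ terms are at most $\|f\|_q$.

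For Lemma A.2, the series $g=f+z=\sum_{h\ge0}K^hf$ converges in $L^{\bar q}$. The martingale difference $D=Tg-Kg$ and the decomposition (A.5) are as before. It remains to show that $D\in L^2$ and $ED^2=\Lambda(f,f)$.

For $0\le i<j$, put $g_{i,j}=\sum_{h=i}^{j-1}K^hf\in L^q$ and $D_{i,j}=Tg_{i,j}-Kg_{i,j}$. Then
$$
ED_{i,j}^2=Eg_{i,j}^2-E(Kg_{i,j})^2=E\big[(K^if-K^jf)(g_{i,j}+Kg_{i,j})\big]. \tag{B.1}
$$
By Hölder's inequality, this is at most $4\|f\|_q\|g_{i,j}\|_{\bar q}$, which tends to zero as $i\to\infty$, uniformly in $j$. Hence $D_{0,j}$ is Cauchy in $L^2$, and its limit is its $L^{\bar q}$ limit $D$.

Now take $i=0$ in (B.1) and let $j\to\infty$. The second factor converges to $g+Kg$ in $L^{\bar q}$. The sequence $K^jf$ is bounded in $L^q$ and tends to zero in $L^1$, so it tends to zero weakly in $L^q$. Therefore
$$
ED^2=E[f(g+Kg)]=Ef^2+2\sum_{h\ge1}E[f\,T^hf]=\Lambda(f,f).\qquad∎
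$$
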